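\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\title{Imbalance in Playable Two-Player $RPS$ Games:\\ A Correction of Maimon's Theorem, with a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Maimon states that one iterated form of Rock-Paper-Scissors is the most imbalanced playable game on $2n+1$ objects, or on countably many, in several senses. One of its clauses is false. The game maximizes every Schur-convex statistic of the equilibrium only when $n\le2$, and we give a counterexample in every other case. We give short, self-contained proofs of all the remaining clauses. We also recover the two statistics for which the false clause was used: among playable games of the same size, finite or countable, this game is the only one with the most ties and the only one with the least equilibrium entropy. The proof repeatedly deletes the two most probable objects.
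\end{abstract}

\tableofcontents

\section{Introduction: Playable Games and the Extremal Problem}

Rock-Paper-Scissors ($RPS$) can be played on any tournament. Some tournaments give lopsided games in which every object is nevertheless worth playing. Maimon \cite{Maimon}, motivated by ecology and card games, asked how lopsided such a game can be. His main theorem, in Section 3.1 of that paper, concerns a game $G_n$ on $2n+1$ objects. It states that, among playable games of this size, $G_n$ maximizes a class $S_u$ of statistics of the win counts, a class $S_N$ of statistics of the equilibrium, and the entropy $UI_e$ of the win counts. It adds that $G_n$ is the only maximizer of the variance $UI_v$ and of the tie probability $N_t$, and that a countable analogue holds.

The theorem cannot be proved as stated, because the clause on $S_N$ fails from seven objects on. The argument in \cite{Maimon} bounds each equilibrium probability on the assumption that the larger ones attain their bounds. This compares equilibria lexicographically, which does not give majorization. The conclusions on $N_t$ and on the equilibrium entropy $N_e$ were deduced from that clause, and we know of no other proof of them. Theorem \ref{main} below proves both, proves the other clauses in full, and determines when the clause on $S_N$ holds.

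The new step is a dichotomy. If the two likeliest objects have total probability at least $\frac12$, they can be deleted and the game stays playable. Otherwise a one-line estimate puts the tie probability below $\frac14$. Only $N_e$ and the five-object case of $S_N$ use a further lemma.

Finite playable games are the \emph{positive tournaments} of Fisher and Ryan \cite{FR92,FR95}. The uniqueness of their equilibrium, and the fact that each of their edges lies on a $3$-cycle, go back to those papers and to Laffond, Laslier and Le Breton \cite{LLL}. Moon \cite{Moon} minimized the number of $3$-cycles over tournaments with the latter property, which amounts to maximizing $UI_v$ over this larger class. Our arguments for $S_u$ and $UI_e$ are shortened forms of Maimon's. The sizes of equilibrium probabilities are studied in \cite{FRprob}, and small playable games in \cite{FR95,Than}. We do not claim that the tournament in our counterexample is new.

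\begin{defi}[Playable $RPS$]
A \emph{game} is a tournament on a finite or countable set of \emph{objects}. We write $a\to b$ if $a$ beats $b$. Two players each choose an object. The payoff matrix $A$ has zero diagonal, and $A_{ab}=1=-A_{ba}$ when $a\to b$. The game is \emph{playable} if, in some Nash equilibrium, every object has positive probability for at least one player.
\end{defi}

\subsection{Equilibria of Playable Games}

Call a probability vector $z$ \emph{neutral} if $Az=0$, and call $z(S)=\sum_{o\in S}z_o$ the \emph{weight} of $S$. Since $A$ is bounded, all payoff sums converge absolutely. In particular $z^\top Az=0$ for every probability vector $z$.

\begin{lem}\label{neutral}
A game is playable if and only if it has a neutral vector with all entries positive. Its Nash equilibria are then exactly the pairs of neutral vectors. A finite game has at most one neutral vector.
\end{lem}

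\begin{proof}
A pair of neutral vectors is clearly an equilibrium. In any equilibrium $(x,y)$, either player could earn $0$ by copying the other. So both earn $0$, and $Ax\le0$, $Ay\le0$. If every object is used, then $v=(x+y)/2$ is positive, and $Av\le0$ together with $v^\top Av=0$ gives $Av=0$. Given a positive neutral $v$, every probability vector $z$ satisfies $v^\top Az=0$, so $Az\le0$ forces $Az=0$.

For a finite game, the equations $Az=0$ modulo $2$ force all coordinates to be equal. Hence $A$ has corank at most one modulo $2$, and therefore over $\mathbb R$.
\end{proof}

From now on, $v$ denotes a positive neutral vector of the game in question. Neutrality says that, for each object $o$,
\begin{equation}\label{half}
v(\{a:a\to o\})=v(\{a:o\to a\})=\frac{1-v_o}{2}.
\end{equation}
This condition is unchanged when all edges are reversed.

\subsubsection*{Every Edge Lies on a $3$-Cycle}

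\begin{lem}\label{triangle}
If $a\to b$, then $C=\{o:b\to o\to a\}$ has weight at least $(v_a+v_b)/2$. In particular, $C$ is not empty.
\end{lem}

\begin{proof}
We have
\[
0=(Av)_a-(Av)_b=v_a+v_b+\sum_{o\ne a,b}(A_{ao}-A_{bo})v_o\ \ge\ v_a+v_b-2v(C).\qedhere
\]
\end{proof}

\section{The Imbalance Statistics}

We recall the definitions of \cite{Maimon}. For a nonnegative summable vector $z$, padded with zeros if necessary, let $\sigma_k(z)$ be the sum of its $k$ largest entries. We say that $z$ \emph{majorizes} $y$, written $y\prec z$, if they have the same total and $\sigma_k(y)\le\sigma_k(z)$ for all $k$. The majorization is \emph{strict} if one of these inequalities is strict.

\subsection{Statistics of the Win Counts}

Let $e_{in}(o)$ be the number of objects that $o$ beats, $e_{out}(o)$ the number that beat $o$, and $e_{min}(o)$ the smaller of the two.

\begin{defi}[Uniform Imbalances]
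For finite games, $S_u$ is the class of statistics that are nondecreasing in the vector $e_{in}$ with respect to majorization. The \emph{strict} $S_u$ class consists of those that increase under strict majorization. It contains $UI_v$, which up to a factor depending only on the number of objects is the variance of $e_{in}(o)$ for a uniformly random $o$. The entropy of the same random variable is $UI_e$.

A countably infinite game is \emph{at least as uniformly imbalanced} as another if it has fewer objects with $e_{min}=\infty$, or if it has equally many and, for every $k$, the sum of its $k$ smallest values of $e_{min}$ is no larger. It is \emph{strictly} more so if the converse comparison fails.
\end{defi}

\subsection{Statistics of the Equilibrium}

\begin{defi}[Nash Imbalances]
The class $S_N$ consists of the statistics that are nondecreasing, with respect to majorization, in the equilibrium probabilities. If there are several equilibria, the least imbalanced one is used. The statistic $N_t$ is the least tie probability $\sum z_o^2$ of a symmetric equilibrium $(z,z)$. For $N_e$, one takes the greatest total entropy of the two strategies in an equilibrium, and a smaller value means more imbalance.
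\end{defi}

We use Karamata's inequality \cite{MOA} in the following form. Let $f(t)=t\ln t$, or $f(t)=t^\alpha$ with $\alpha>1$, and put $F(z)=\sum f(z_o)$. For probability vectors,
\begin{equation}\label{karamata}
y\prec z\quad\Longrightarrow\quad F(y)\le F(z),
\end{equation}
with strict inequality if the majorization is strict and $F(z)$ is finite. This includes infinite vectors, because
\[
F(z)=f'(1)-\int_0^1f''(c)\,g_z(c)\,dc,\qquad
g_z(c)=\sum_o\min(z_o,c)=\min_{k\ge0}\bigl(kc+1-\sigma_k(z)\bigr),
\]
and the continuous function $g_z$ determines the nonzero entries of $z$ up to order.

\section{The Iterated $RPS$ Game}

\begin{defi}[The Games $G_n$]
For a game $G$, form $G^+$ by adding objects $r$ and $p$, with $p\to r$ and with $r\to o\to p$ for every $o\in G$. Let $G_0$ have one object $s$, and let $G_n=G_{n-1}^+$. We number the added pairs $r_i,p_i$ from the outside in. Thus $p_i\to r_i$, and $r_i\to o\to p_i$ whenever $o$ is $s$ or has index greater than $i$. The same rules, for all $i\ge1$ and without $s$, define $G_\infty\cong G_\infty^+$.
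\end{defi}

For a probability vector $z$, put $\Phi(z)=(\frac13,\frac13,\frac13z)$. Let $q_0=(1)$ and $q_n=\Phi(q_{n-1})$, and let $q_\infty=(\frac13,\frac13,\frac19,\frac19,\dots)=\Phi(q_\infty)$.

\begin{lem}\label{construction}
The neutral vectors of $G^+$ are the vectors $\Phi(z)$ with $z$ neutral for $G$. For $0\le n\le\infty$, the game $G_n$ is playable and $q_n$ is its only neutral vector.
\end{lem}

\begin{proof}
The rows of $r$ and $p$ say that $r$, $p$ and $G$ have equal weight. The contributions of $r$ and $p$ then cancel in all other rows. This proves the first statement, and iterating it gives the second. For existence when $n=\infty$, note that the rows of $r_i$ and $p_i$ reduce to $3^{-i}=2\sum_{j>i}3^{-j}$.
\end{proof}

\subsection{In Which Senses This Game is the Least Balanced}

When $n=\infty$, ``$2n+1$ objects'' means countably infinitely many.

\begin{thm}\label{main}
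Let $1\le n\le\infty$. Among playable games on $2n+1$ objects, taken up to isomorphism, the following hold.
\begin{enumerate}
\item[(a)] For finite $n$, the win counts of $G_n$ strictly majorize those of every other game. So $G_n$ maximizes each statistic in $S_u$, and is the only maximizer of $UI_v$ and of each statistic in the strict $S_u$ class. For $n=\infty$, it is strictly more uniformly imbalanced than every other game.
\item[(b)] $G_n$ is the unique most imbalanced game for $N_t$, and also for $N_e$.
\item[(c)] For finite $n$, $G_n$ maximizes $UI_e$.
\item[(d)] $G_n$ maximizes every statistic in $S_N$ if and only if $n\le2$.
\end{enumerate}
\end{thm}

Throughout the proof, $G$ is a playable game on $2n+1$ objects.

\subsubsection*{The Win Counts: Proof of (a)}

Let $S$ be a finite set of $k\le n$ objects. Its members have at least $k$ wins against outsiders. This is clear if each member has one. Otherwise some $b\in S$ loses to every outsider $a$. The $3$-cycle through $a\to b$ then contains a member of $S$ that beats $a$, and there are more than $k$ outsiders. Adding the $\binom k2$ wins inside $S$, and then reversing the edges, gives
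\begin{equation}\label{cut}
\sum_{o\in S}e_{in}(o)\ge1+\dots+k,\qquad \sum_{o\in S}e_{out}(o)\ge1+\dots+k.
\end{equation}
In $G_n$ we have $e_{in}(p_i)=e_{out}(r_i)=i$, so both bounds are attained for every such $k$.

For finite $n$ this is the required majorization. Indeed, for $k\le n$, $\sigma_k(e_{in})$ is $2nk$ minus the $k$ smallest loss counts. For $k>n$, it is $n(2n+1)$ minus the $2n+1-k$ smallest win counts.

For $n=\infty$ we may assume that every $e_{min}(o)$ is finite, as it is in $G_\infty$. Split any $k$ objects according to whether $e_{min}$ equals $e_{in}$ or $e_{out}$. By \eqref{cut}, their values of $e_{min}$ sum to at least the first $k$ terms of $1,1,2,2,\dots$, which is the list for $G_\infty$. In particular, each value occurs only finitely often, so the values can be listed in nondecreasing order.

In either case, equality throughout implies that $G$ and $G_n$ have the same list of values $e_{min}$. So some object has just one loss or just one win. Suppose that $r$ loses only to $p$. For any other $o$, the $3$-cycle through $r\to o$ must use $p$, so $o\to p$. Hence $G=H^+$ for some $H$, and the case of one win gives the same conclusion by reversal. The game $H$ is playable by Lemma \ref{construction}. Its list is obtained by deleting two $1$'s and lowering the other values by $1$, so it is the list of $G_{n-1}$. Repeating gives $G\cong G_n$. When $n=\infty$ no object is left over, since one with $e_{min}=i$ is removed at step $i$. \qed

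\subsubsection*{Deleting the Two Heaviest Objects: Proof of (b)}

Write $v_1\ge v_2\ge\cdots$ for the entries of $v$, and $\sigma_k=\sigma_k(v)$.

\begin{lem}\label{peel}
Suppose that $\sigma_2\ge\frac12$, and delete the two heaviest objects to obtain $G'$. Then the normalized restriction $v'$ of $v$ is neutral for $G'$. Moreover $v\prec\Phi(v')$, strictly unless $G=(G')^+$.
\end{lem}

\begin{proof}
Let the two objects be $a\to b$. Each side of \eqref{half} is less than $\frac12$, so every other object beats exactly one of $a$ and $b$. Therefore $0=(Av)_a+(Av)_b=v_b-v_a$. The contributions of $a$ and $b$ now cancel in every other row, so $v'$ is neutral.

Lemma \ref{triangle} gives $v_a\le v(C)\le1-2v_a$. Thus $\sigma_1=v_a\le\frac13$, and equality forces $C=G'$, that is, $G=(G')^+$. Finally, for $k\ge0$,
\[
1-\sigma_{k+2}(v)=(1-2v_a)\bigl(1-\sigma_k(v')\bigr)\ge\tfrac13\bigl(1-\sigma_k(v')\bigr)=1-\sigma_{k+2}(\Phi(v')).\qedhere
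\]
\end{proof}

Let $F(z)=\sum z_o^2$ for $N_t$, and $F(z)=\sum z_o\ln z_o$ for $N_e$. The pair $(v,v)$ is an equilibrium of $G$, and $(q_n,q_n)$ is the only equilibrium of $G_n$. So it suffices to show that $F(v)\le F(q_n)$, with equality only if $G\cong G_n$.

We have $F(\Phi(z))=\lambda F(z)+\mu$, where $(\lambda,\mu)$ is $(\frac19,\frac29)$ or $(\frac13,-\ln3)$. Hence $F(q_\infty)$ is $\frac14$ or $-\frac32\ln3$. Put $E=F-F(q_\infty)$. With the convention $\lambda^\infty=0$,
\[
E(\Phi(z))=\lambda E(z),\qquad E(z)\le E(q_0),\qquad E(q_n)=\lambda^nE(q_0)\ge0.
\]
The case that Lemma \ref{peel} leaves out is covered by the claim
\begin{equation}\label{light}
\sigma_2<\tfrac12\quad\Longrightarrow\quad E(v)<E(q_n).
\end{equation}
For ties, the whole proof of this claim is
\[
\sum v_i^2\le v_1^2+v_2(1-v_1)=v_2+v_1(v_1-v_2)\le\frac{v_1+v_2}2<\frac14.
\]
For entropy it is proved under the next heading.

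Now apply Lemma \ref{peel} for as long as its hypothesis holds, up to $n$ times, obtaining $v=v^{(0)},v^{(1)},\dots$. By \eqref{karamata}, the numbers $\lambda^jE(v^{(j)})$ are nondecreasing. If the process stops at some $j<n$, then \eqref{light} gives
\[
E(v)\le\lambda^jE(v^{(j)})<\lambda^jE(q_{n-j})=E(q_n).
\]
Otherwise the last of these numbers, or their limit, is at most $\lambda^nE(q_0)=E(q_n)$. So $E(v)\le E(q_n)$. Equality requires every deletion to undo an operation $H\mapsto H^+$, and then $G\cong G_n$. When $n=\infty$ no object is left over, since the deleted objects have total weight $1$ and $v$ is positive. \qed

\subsubsection*{The Entropy Bound when No Pair is Heavy}

The hypothesis $\sigma_2<\frac12$ forces $n\ge2$.

\begin{lem}\label{spread}
If $\sigma_2<\frac12$, then $\sigma_1\le\frac13$, $\sigma_3<\frac57$ and $\sigma_4<\frac56$. If also $n\ge3$, then $\sigma_5\le\frac{33}{35}$.
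\end{lem}

This implies \eqref{light}. For $n=2$, it shows that $q_2=\frac19(3,3,1,1,1)$ strictly majorizes $v$. For $n\ge3$, it shows that $v$ is strictly majorized by
\[
u=\tfrac1{18}(6,4,3,2,2,1),
\]
whose partial sums are $\frac13,\frac59,\frac{13}{18},\frac56,\frac{17}{18},1$. The vector $u$ is the product of the distributions $(\frac12,\frac13,\frac16)$ and $(\frac23,\frac13)$. Its entropy is therefore
\[
\left(\tfrac23\ln2+\tfrac12\ln3\right)+\left(\ln3-\tfrac23\ln2\right)=\tfrac32\ln3,
\]
and so $E(v)<E(u)=0\le E(q_n)$.

\begin{proof}[Proof of Lemma \ref{spread}]
Let $S$ be the set of the $k$ heaviest objects.

\emph{The case $k=4$.} Four objects span at most two $3$-cycles, and two such cycles share an edge. So some edge of $S$ lies on no $3$-cycle within $S$. Lemma \ref{triangle} gives $1-\sigma_4\ge(v_3+v_4)/2$, that is, $3\sigma_4\le2+\sigma_2<\frac52$.

\emph{An average for odd $k$.} For $o\notin S$, let $\varepsilon_o=(A_{oa})_{a\in S}$. Let $X$ be the set of outsiders that beat more than half of $S$, and $Y$ the set of the other outsiders. Reversal exchanges $X$ and $Y$, so we may assume that $X$ is not empty. Let $\xi$ be the $v$-weighted average of $\varepsilon_o$ over $X$. In $\sum_{o\in X}v_o(Av)_o=0$, the terms from edges inside $X$ cancel. Dividing by $v(X)$ gives
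\begin{equation}\label{average}
\xi\cdot v_S\le v(Y),
\end{equation}
where $v_S$ is the restriction of $v$ to $S$. From this we will derive bounds $v(Y)\ge\delta$, with $\delta$ depending only on the weights in $S$. If $\delta>0$, then $Y$ is not empty, and the same argument in the reversed game gives $v(X)\ge\delta$. So whatever the sign of $\delta$, we obtain $1-\sigma_k\ge2\delta$.

\emph{The cases $k=1$ and $k=3$.} For $k=1$, \eqref{average} gives $\delta=v_1$, so $\sigma_1\le\frac13$. For $k=3$ it gives $\delta=v_2+v_3-v_1$, so $3v_2+3v_3-v_1\le1$. Hence
\[
7\sigma_3=(3v_2+3v_3-v_1)+4(v_1+v_2)+4(v_1+v_3)<5.
\]

\emph{The case $k=5$.} Suppose first that some member of $S$ beats, or loses to, at least three other members. Then \eqref{half} gives $v_3+v_4+v_5\le v_1+1-\sigma_5$. Hence $\sigma_5\le(1+\sigma_1+\sigma_2)/2<\frac{11}{12}<\frac{33}{35}$.

Otherwise $S$ is the unique regular tournament on five objects, and so is its reversal. In a suitable order, its payoff matrix $A_S$ is the circulant with first row $(0,1,1,-1,-1)$. Let $M$ be the skew-symmetric circulant with first row $(0,1,-3,3,-1)$. Then $MA_S=5I-J$, where $J$ is the all-ones matrix. For sign vectors $\varepsilon$ and $\eta$,
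\[
|\varepsilon^\top M\eta|=\Bigl|\sum_{i<j}M_{ij}(\varepsilon_i\eta_j-\varepsilon_j\eta_i)\Bigr|\le2(4\cdot3+2\cdot1)=28.
\]
Indeed, only pairs with $\varepsilon_i\eta_i\ne\varepsilon_j\eta_j$ contribute. They cross a bipartition of five points, so there are at most six of them, and at most four lie on the pentagon where $|M_{ij}|=3$.

The rows of $Av=0$ indexed by $S$ read $A_Sv_S=v(X)\xi+\sum_{o\in Y}v_o\varepsilon_o$. Multiply on the left by $\xi^\top M$. Since $\xi^\top M\xi=0$ and $\xi$ is an average of sign vectors,
\[
5\,\xi\cdot v_S-(\xi\cdot\mathbf 1)\,\sigma_5\ge-28\,v(Y).
\]
The definition of $X$ gives $\xi\cdot\mathbf 1\ge1$, so \eqref{average} yields $\sigma_5\le33\,v(Y)$. We may thus take $\delta=\sigma_5/33$, and $\sigma_5\le\frac{33}{35}$ follows.
\end{proof}

\begin{rem}[Other Power Sums]
The same proof shows that $G_n$ is the only maximizer of $F(z)=\sum z_o^\alpha$ for every real $\alpha>1$. Put $x=2^\alpha$ and $y=3^\alpha$, so that $(\lambda,\mu)=(1/y,2/y)$. We need only $F(u)\le F(q_\infty)$, and
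\[
F(q_\infty)-F(u)=\frac2{y-1}-\frac{(x+1)(x+y+1)}{xy^2}
=\frac{(y-x-1)\bigl((x-1)y-x-1\bigr)}{xy^2(y-1)}.
\]
This is positive because $y>x+1$ and $x>2$.
\end{rem}

\subsubsection*{The Entropy of the Win Counts: Proof of (c)}

If $c_i$ objects have exactly $i$ wins, then
\[
UI_e=\ln(2n+1)-\frac1{2n+1}\ln\prod_ic_i^{c_i}.
\]
The win counts of $G_n$ are $1,\dots,2n-1$, with $n$ occurring three times, so its product is $27$. A smaller product requires that no count occur three or more times and that at most two occur twice. By \eqref{cut}, the $2n+1$ counts lie in $\{1,\dots,2n-1\}$. So every one of these values occurs, and exactly two values $i<j$ are repeated. The counts total $n(2n+1)$, which gives $i+j=2n$ and $i<n$. The $i+1$ smallest counts are then $1,2,\dots,i,i$, contrary to \eqref{cut}. \qed

\subsubsection*{Majorization of Equilibria Fails from Seven Objects On: Proof of (d)}

For $n=1$ we have $\sigma_2\ge\frac23$, so Lemma \ref{peel} gives $v\prec q_1$. For $n=2$, either Lemma \ref{peel} gives $v\prec\Phi(v')\prec q_2$, or Lemma \ref{spread} gives $v\prec q_2$. So $G_n$ maximizes all of $S_N$ when $n\le2$.

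Now let $K$ be the following game, with the weights shown.
\[
\begin{array}{c|c|l|c}
\text{object }o&35\,v_o&\text{objects beaten by }o&35\times\text{their weight}\\\hline
1&9&2,\ 5,\ 7&13\\
2&7&3,\ 4,\ 6,\ 7&14\\
3&7&1,\ 4&14\\
4&5&1,\ 5,\ 6&15\\
5&5&2,\ 3,\ 6&15\\
6&1&1,\ 3,\ 7&17\\
7&1&3,\ 4,\ 5&17
\end{array}
\]
Every row satisfies \eqref{half}. By Lemma \ref{neutral}, $K$ is playable and $(v,v)$ is its only equilibrium. Each $\sigma_k$ is a statistic in $S_N$, and
\[
\sigma_5(v)=\frac{33}{35}>\frac{25}{27}=\sigma_5(q_3).
\]
This settles $n=3$. For larger finite $n$, apply $H\mapsto H^+$ to $K$ a total of $n-3$ times. By Lemma \ref{construction}, the result is playable, and its two smallest probabilities equal $1/(35\cdot3^{n-3})<3^{-n}$. So it exceeds $G_n$ in the statistic $\sigma_{2n-1}$. The case $n=\infty$ is in the appendix. \qed

\section{Appendix: Counterexamples from Blow-Ups}

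As in \cite{Maimon}, to \emph{blow up} an object $o$ by a game $H$ is to replace $o$ by a copy of $H$ whose members all treat the other objects as $o$ did. If both games are playable, so is the result: divide the weight $v_o$ in proportion to a positive neutral vector of $H$.

Blow up object $7$ of $K$ by $G_\infty$, and let $z$ be any neutral vector of this countable playable game. Merging the copy of $G_\infty$ back into one object turns $z$ into a probability vector $\bar z$ that is annihilated by the first six rows of the payoff matrix $A_K$. Since $v^\top A_K=0$ and $v_7>0$, the seventh row annihilates it too. Hence $\bar z=v$, and
\[
\sigma_5(z)=\frac{33}{35}>\frac{25}{27}=\sigma_5(q_\infty)
\]
in every equilibrium. This completes the proof of Theorem \ref{main}.

\begin{rem}[The Theil Statistic]
Maimon's theorem does not name his Theil statistic $UI_{t_\alpha}$, but \cite[Lemma 2.6]{Maimon} places it in $S_u$. This statistic is the average of $t\ln t$ over the win counts, after an affine rescaling to mean $1$ and minimum $\alpha\in(0,1)$. The rescaling depends on the game, and the statistic is not in $S_u$. To see this, blow up one object of the regular five-object game by $G_1$. The win counts are $(2,2,3,3,3,4,4)$, against $(1,2,3,3,3,4,5)$ for $G_3$. After rescaling, the first vector strictly majorizes the second, so $G_3$ does not maximize $UI_{t_\alpha}$.
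\end{rem}

\begin{thebibliography}{9}

\bibitem{FR92} D. C. Fisher and J. Ryan, \emph{Optimal strategies for a generalized ``scissors, paper, and stone'' game}, Amer. Math. Monthly \textbf{99} (1992), 935--942.

\bibitem{FR95} D. C. Fisher and J. Ryan, \emph{Tournament games and positive tournaments}, J. Graph Theory \textbf{19} (1995), 217--236.

\bibitem{FRprob} D. C. Fisher and J. Ryan, \emph{Probabilities within optimal strategies for tournament games}, Discrete Appl. Math. \textbf{56} (1995), 87--91.

\bibitem{LLL} G. Laffond, J.-F. Laslier and M. Le Breton, \emph{The bipartisan set of a tournament game}, Games Econom. Behav. \textbf{5} (1993), 182--201.

\bibitem{Maimon} I. Maimon, \emph{Different forms of imbalance in strongly playable discrete games I: Two-player RPS games}, arXiv:2511.00374 (2025).

\bibitem{MOA} A. W. Marshall, I. Olkin and B. C. Arnold, \emph{Inequalities: Theory of Majorization and Its Applications}, 2nd ed., Springer, 2011.

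\bibitem{Moon} J. W. Moon, \emph{Uncovered nodes and $3$-cycles in tournaments}, Australas. J. Combin. \textbf{7} (1993), 157ff.

\bibitem{Than} A. Thananopavarn, \emph{Nash equilibria of Rock Paper Scissors variants}, arXiv:2410.13560 (2024).

\end{thebibliography}

\end{document}
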